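# Nonpreemptive Scheduling While Learning, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of nonpreemptive contextual queueing bandits. For one server and a known horizon $T\ge d^2$, Choi, Bae and Lee (2026) showed that the optimal queue-length regret is $\widetilde\Theta(\sqrt{d/T})$, but their policy evaluates a Bellman recursion of quasi-polynomial size. We attain the same rate in polynomial time, for any fixed number of heterogeneous servers and any fixed load below capacity. This follows from our main result, a planning theorem for controlled systems whose state is an unordered collection of jobs with i.i.d. types: the optimal $H$-step cost can be approximated within $\epsilon$ using $2^{O(H)}\epsilon^{-O(1)}$ operations. The type space is arbitrary, no smoothness is assumed, and the form of the bound is optimal. The planner reuses one small collection of sampled jobs at every depth, so that sampled queues coincide, and uses Newton steps to suppress the dependence that this reuse creates. We also obtain fully polynomial randomized approximation schemes for the optimal discounted queue length and, for work-conserving scheduling on identical servers, for the optimal long-run average queue length.

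## 1 Introduction

A scheduler that observes job features faces a continuum of job types. It must learn how quickly each type is served, and then decide what to serve. Queueing bandits (Krishnasamy et al., 2021) measure its success by queue-length regret, the expected backlog in excess of that of an optimal informed scheduler.

With preemption, the decision is easy. In the contextual model of Bae, Kang and Lee (2026), the informed scheduler picks the job–server pair most likely to complete. Bae and Lee (2026a, 2026b) obtain regret $\widetilde O(T^{-1/2})$ in that model, with and without knowledge of the horizon.

Choi, Bae and Lee (2026) showed that this simplicity disappears without preemption. Even with one server, it can be optimal to idle or to start a slow job ahead of a fast one. Their Learn–Clear–Plan (LCP) algorithm therefore solves a Bellman recursion. It has optimal regret, but its computational bound is $\exp(O(\log^3T))$. This leaves open whether the optimal rate can be attained efficiently. They also ask about several servers. We answer both questions by solving a much more general planning problem. Table 1 summarizes the results.

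**Table 1.** Operation counts, with model constants fixed. IA and WC stand for idling-allowed and work-conserving policies, and $K$ is the number of servers.

| Setting | Goal | Earlier methods | This paper |
|---|---|---|---|
| Known model, any job system | $H$-step optimum within $\epsilon$ | $(H/\epsilon)^{O(H)}$ or $H^{O(H+\log(1/\epsilon))}$ | $2^{O(H)}\epsilon^{-O(1)}$ (Theorem 1) |
| Known $T$, IA, any $K$ | Regret $\widetilde O(\sqrt{d/T})$ | $\exp(O(\log^3T))$, for $K=1$ | $T^{O(1)}$ (Theorem 2) |
| Known $T$, WC, $K=1$ | Regret $\widetilde O(\sqrt{d/T})$ | Regret lower bound only | $T^{O(1)}$ (Theorem 2) |
| Known model, no horizon | Discounted or average optimum within $\epsilon$ | Quasi-polynomial | $\epsilon^{-O(1)}$ (Theorem 3) |

**Known model: single-exponential planning.** Dynamic programming over subsets sequences $H$ given jobs in time $2^{O(H)}$ (Held and Karp, 1962). Theorem 1 shows that the same form of bound holds when jobs arrive online from an arbitrary distribution that we can only sample. Costs and dynamics may depend on the job types in any measurable way.

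**Known horizon: optimal regret in polynomial time.** A stable queue needs only $O(\log T)$ steps of planning. Theorem 2 combines this fact with the planner. For one server it matches the lower bound of Choi et al. up to logarithms, in both the IA and WC settings.

**Unknown horizon: approximation schemes.** Theorem 3 treats discounted and long-run average queue length. Its running times do not depend on the number of job classes.

These are complexity results. The exponents are large, and in Theorems 2 and 3 they depend on model constants such as the distance to capacity.

## 2 Problem Setting

**The queue.** There are $K$ servers and one queue, which starts empty. At the start of a round, the scheduler may assign waiting jobs to free servers. An assigned job occupies its server until it departs. A job with context $x\in\mathbb R^d$ on server $k$ departs in each round, independently, with probability $p_k(x)=\mu(x^\top\theta_k^*)$, where $\mu(z)=1/(1+e^{-z})$. After service, a job arrives with probability $\lambda$, with an independent context $X\sim\mathcal D$.

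Let $Q_t$ be the number of jobs present at the start of round $t$. An IA policy may leave a server free while a job waits, and a WC policy may not. Let $V_T^{\rm IA}$ and $V_T^{\rm WC}$ be the smallest values of $\mathbb EQ_{T+1}$ in the two classes when the model is known. The regret is $R_T^{\rm IA}(\pi)=\mathbb E_\pi Q_{T+1}-V_T^{\rm IA}$, and similarly for WC.

A *routing rule* $\phi$ maps contexts to probability vectors over servers. Its load on server $k$ is $\rho_k(\phi)=\lambda\mathbb E[\phi_k(X)/p_k(X)]$.

**Assumption 1.** The constants $K$, $\lambda\in(0,1)$, $S$ and $0<p_-<p_+<1$ are known. We have $\|\theta_k^*\|_2\le S$, and almost surely $\|X\|_2\le1$ and $p_k(X)\in[p_-,p_+]$. The slack $\gamma:=1-\inf_\phi\max_k\rho_k(\phi)$ is positive.

For $K=1$ this is the assumption of Choi et al. The learner is not given $\theta_k^*$, $\mathcal D$ or $\gamma$. We call $K,\lambda,S,p_\pm,\gamma$ the *model constants*.

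**Job systems.** Fix an integer $\kappa\ge1$. A *job system* of order $\kappa$ and horizon $H$ has a distribution $F$ on a measurable space of *types*. A state $y$ consists of:

- the number $h\in\{0,\dots,H\}$ of remaining steps;
- a *mode*, from a set of size at most $(2H)^\kappa$;
- a multiset of at most $2H-h$ jobs, each having a type and one of at most $\kappa$ *marks*.

If $h\ge1$, an independent type $x\sim F$ arrives. The controller chooses $a$ from a nonempty set $\mathcal A(y,x)$ of size at most $A:=(2H)^\kappa$ and pays $c(y,x,a)\in[0,1]$. The next state $y'\sim P(\cdot\mid y,x,a)$ has $h-1$ steps remaining. Its types form a sub-multiset of the types of $y$ together with $x$. The optimal cost satisfies
$$
V(y)=\mathbb E_{x\sim F}\min_a\Big\{c(y,x,a)+\sum_{y'}P(y'\mid y,x,a)V(y')\Big\},
$$
with $V=0$ when $h=0$. The *advantage* of $a$ is the expression in braces minus its minimum. By telescoping, the excess cost of a policy equals the expected sum of its advantages.

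The queue is a job system of order $2K$. A step is an arrival followed by a service stage, a null type means that no job arrives, and a mark records whether a job waits or which server holds it. The definition also accommodates abandonment, setup times, networks with boundedly many stations, and general service times with elapsed service stored in the mode.

We count real arithmetic, comparisons, $\exp$, $\log$ and random draws as single operations. We assume that $\mathcal A$, $c$ and $P$ are measurable and can be listed at any $(y,x)$ in $2^{O(H)}$ operations.

## 3 Main Difficulties and New Techniques

### 3.1 Difficulties of planning in polynomial time

The learning problem calls for accuracy about $T^{-1/2}$ over $H=\Theta(\log T)$ steps. Polynomial time therefore allows only a constant factor of work per step. Queues of length $\Theta(H)$ have inverse-polynomial probability and cannot be ignored, so a grid of mesh $\epsilon$ on the service rates produces $\epsilon^{-\Theta(H)}$ states.

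Sampling avoids the grid but creates a tree. Sparse sampling (Kearns et al., 2002) branches $\operatorname{poly}(H/\epsilon)$ ways per step. The multilevel method of Beck et al. (2025) is polynomial for a bounded number of actions. Here the number of actions grows with the queue, and their method gives $T^{O(\log\log T)}$. Merging states that contain the same jobs helps, but the usual analysis of a minimum over $A$ noisy estimates still requires about $\log A$ new samples per step.

### 3.2 A new technique: reusing samples between Newton steps

A collection of $O(H)$ sampled types has only $2^{O(H)}$ multisets of size at most $2H$. We can therefore afford many samples per step if all steps use the *same* samples. The difficulty is that the functions being averaged then depend on those samples, and concentration fails.

We pass through a sequence of entropy-regularized value functions at decreasing temperatures. These functions are deterministic. The shared samples predict each one from its predecessor. A Newton step then squares the relative error. The result is so close to the deterministic function that its dependence on the shared samples is harmless in the next prediction.

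The Newton step uses fresh samples. It evaluates a fixed policy, so it needs only sampled trajectories and no sampled tree. It costs a factor $\operatorname{poly}(H)$ and is used only $O(H/\log H)$ times.

## 4 Known Model: Single-Exponential Planning

### 4.1 Soft Bellman operators

Let $D=\max\{D_0,\lceil5\kappa H+\log_2(1/\epsilon)\rceil\}$, where $D_0$ is a large constant depending on $\kappa$. Let $M$ be the least power of two with $M\ge D$, and set
$$
\beta=\tfrac1{32},\quad I=4\log_2M,\quad L=5+\lceil D/\log_2M\rceil,\quad n=\lceil200D/I\rceil,\quad\tau_l=M^{4-l}.
$$
Since $\log A\le\kappa\log D$, a large $D_0$ ensures
$$
M\ge56\log A,\quad n\ge\max\{2,\log_2A\},\quad M^L\le2^{2D},\quad IL\le8D,\quad In\le201D.\tag{1}
$$

Give each state with $h=0$ a single action, of cost zero, that leaves the state unchanged. For a bounded function $f$ on states, define
$$
q_f(y,x,a)=\beta^hc(y,x,a)+\beta\sum_{y'}P(y'\mid y,x,a)f(y'),
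$$
$$
\mathcal B_\star f(y,x)=\min_aq_f(y,x,a),\qquad
\mathcal B_lf(y,x)=-\tau_l\log\Big(\frac1{|\mathcal A(y,x)|}\sum_ae^{-q_f(y,x,a)/\tau_l}\Big).
$$
Write $\mathbb E_F$ for integration over $x$, $\widehat{\mathbb E}_{\mathcal S}$ for the average over $x$ in a sample $\mathcal S$, and $\|\cdot\|$ for the supremum norm. For $l\in\{0,\dots,L,\star\}$, the operator $\mathcal B_l$ is monotone and
$$
|\mathcal B_lf-\mathcal B_lf'|(y,x)\le\beta\max_a\Big|\sum_{y'}P(y'\mid y,x,a)(f-f')(y')\Big|.\tag{2}
$$
Hence $\Phi_l=\mathbb E_F\mathcal B_l$ has a unique bounded fixed point $v_l$. Put $u_l=\mathcal B_lv_l$. Both functions take values in $[0,1]$, and $v_\star(y)=\beta^hV(y)$. From $0\le\mathcal B_lf-\mathcal B_\star f\le\tau_l\log A$ we get
$$
0\le v_l-v_\star\le2\tau_l\log A,\qquad0\le u_l-u_\star\le2\tau_l\log A.\tag{3}
$$

Let $\Gamma_x^{l,f}$ be the Markov kernel that, on arrival of $x$, picks $a$ with probability proportional to $e^{-q_f(y,x,a)/\tau_l}$ and then applies $P$. The second derivative of the soft minimum in any direction is $-1/\tau_l$ times a variance of that direction. Taylor's theorem therefore gives
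$$
\big|\mathcal B_lf'(y,x)-\mathcal B_lf(y,x)-\beta\,\Gamma_x^{l,f}(f'-f)(y)\big|\le\frac{\beta^2\|f'-f\|^2}{2\tau_l}.\tag{4}
$$

### 4.2 The Predict–Average–Correct algorithm

**Algorithm 1** (input: a state $y_0$ with $h_0$ steps remaining). All draws below are independent with law $F$. For $1\le j<i\le I$, draw a *pool* $\mathcal P_{i,j}$ of $n64^j$ types. The same pools serve every level. Set $\widehat v_0=0$, and for levels $l=1,\dots,L$ define the following functions.

**Predict.** Put $g_0=\mathcal B_{l-1}\widehat v_{l-1}$. For $i=1,\dots,I$, put
$$
z_i=\widehat v_{l-1}+\sum_{j=1}^{i-1}\widehat{\mathbb E}_{\mathcal P_{i,j}}[g_{i-j}-g_{i-j-1}],\qquad g_i=\mathcal B_lz_i.\tag{5}
$$
Set $\widetilde v_l=z_I$ and $G_l=\mathcal B_l\widetilde v_l$, with $G_0=0$.

**Average.** For $k=1,\dots,l$, draw a fresh sample $\mathcal S_{l,k}$ of $M^{3(l-k)+14}$ types. Set
$$
w_l=\sum_{k=1}^l\widehat{\mathbb E}_{\mathcal S_{l,k}}[G_k-G_{k-1}].\tag{6}
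$$

**Correct.** Draw $M^6$ fresh sequences $(x_{m,1},\dots,x_{m,I})$, called *rollouts*. With $\Gamma_x=\Gamma_x^{l,\widetilde v_l}$, set
$$
\widehat v_l=\widetilde v_l+\frac1{M^6}\sum_{m=1}^{M^6}\sum_{t=0}^{I-1}\beta^t\,\Gamma_{x_{m,1}}\cdots\Gamma_{x_{m,t}}(w_l-\widetilde v_l).\tag{7}
$$

Return $\beta^{-h_0}\widehat v_L(y_0)$.

The draws do not depend on the state at which a function is evaluated. Values are computed recursively on demand, summing over all actions and successors, and are stored for reuse. The inner sum in (7) is evaluated by Horner's rule, and its intermediate functions are stored too.

### 4.3 Accuracy and running time

**Theorem 1.** *Fix $\kappa$. For every job system of order $\kappa$ and horizon $H$, every state $y_0$ and every $\epsilon\in(0,1/2]$, Algorithm 1 uses $2^{O(H)}\epsilon^{-O(1)}$ operations. With probability at least $1-\epsilon$, its output is within $\epsilon$ of $V(y_0)$. Within a bound of the same form, one can choose at any $(y,x)$ an action with expected advantage at most $\epsilon$. The bound does not depend on $F$ or on the type space.*

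Both factors are necessary for general job systems. Estimating a mean requires $\Omega(\epsilon^{-2})$ draws. For the other factor, start with $H$ distinct jobs and let step $t$ keep or discard job $t$. Let the final cost be one, except possibly at one hidden subset where it is zero. Distinguishing the two cases takes $\Omega(2^H)$ evaluations of $c$.

**Sketch of Proof.** If Predict starts exactly from $v_{l-1}$, each iteration of (5) divides the $L^n$ error by about four. Giving up half of this gain in Markov's inequality yields failure probability about $2^{-In}=2^{-\Theta(D)}$. An arbitrary error in the input is amplified by only $(17/16)^I$. Average and Correct carry out a Newton step, which by (4) leaves an error small enough to absorb this amplification. Finally, a generating function shows that only $2^{O(D)}$ states are evaluated. This bounds the running time and permits a union bound. Appendix C gives the full proof.

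## 5 Known Horizon: Optimal Regret in Polynomial Time

### 5.1 The algorithm

We keep the three phases of LCP. We add a learned routing rule, choose the planning window from data, and plan with Theorem 1.

**Algorithm 2.** Let $T_0=\lceil T/\log T\rceil$, $N=\lfloor\lambda p_-T_0/(8K)\rfloor$ and $\bar H=\lceil\log^2T\rceil$. Before the Plan phase, each job is routed to a server on arrival. Each server processes its own jobs in arrival order without idling.

**Learn.** Route cyclically through round $T_0$. If the first $(K+1)N$ jobs have not all departed by then, route cyclically until the end. Otherwise, compute the following.

1. Server $k$ received $N$ of the first $KN$ jobs. Using the outcomes of their first service attempts, find by projected gradient descent a vector $\widehat\theta_k$ in the ball of radius $S$ whose total logistic loss is within $1$ of the minimum over that ball. Let $\widehat p_k(x)$ be $\mu(x^\top\widehat\theta_k)$ clipped to $[p_-,p_+]$.
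2. Let $\widehat{\mathcal D}$ be the empirical distribution of the next $N$ contexts.
3. Let $m_k(x)$ be $1/\widehat p_k(x)$ rounded up to a multiple of $1/\lceil\log T\rceil$. Among routing rules that depend only on the vector $m(x)$, minimize $\max_k\lambda\mathbb E_{\widehat{\mathcal D}}[\phi_km_k]$ by linear programming. Call the minimizer $\widehat\phi$ and the value $1-\widehat\gamma$.
4. Set $H=\min\{\lceil\chi(\widehat\gamma/4)\log T\rceil,\bar H\}$, where $\chi$ is the explicit function in (11). If $\widehat\gamma\le0$, set $H=\bar H$.

**Clear.** Route later arrivals independently according to $\widehat\phi$, until a round $\sigma\in(T-H,T]$ begins with an empty system.

**Plan.** From round $\sigma$ on, use Theorem 1 for the terminal queue length in the model $(\widehat p,\widehat{\mathcal D})$. Choose actions with expected advantage at most $1/T$, measured in jobs. In the WC setting, allow only work-conserving actions.

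### 5.2 Upper bound of regret

**Theorem 2.** *Under Assumption 1, there is a constant $C$, depending only on the model constants, such that for all $T\ge\max\{C,d^2\}$, Algorithm 2 satisfies*
$$
R_T^{\rm IA}\le C(\log T)^C\sqrt{d/T}
$$
*and uses at most $T^C$ operations in expectation. For $K=1$, its work-conserving version satisfies the same bounds with $R_T^{\rm WC}$.*

Theorem 2 of Choi et al. gives model constants for which, with $K=1$, $d\ge3$ and $T\ge d^2$, every IA or WC learner has regret $\Omega(\sqrt{d/T})$ on some instance. Polynomial-time learners therefore attain the minimax rate in their model, up to logarithms.

**Sketch of Proof.** The backlog from Learn is $o(T)$, and $\widehat\phi$ drains it long before the last $H$ rounds. The system then empties in that window with probability $1-O(T^{-3})$. Planning in the estimated model loses $\widetilde O(\sqrt{d/T})$. Since $\widehat\gamma$ is close to $\gamma$ with overwhelming probability, $H=O(\log T)$ and Theorem 1 runs in polynomial time. Appendix D gives the full proof.

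## 6 Unknown Horizon: Discounted and Average Queue Length

Choi et al. give instances on which no horizon-free policy has vanishing regret against the finite-horizon optimum. We therefore turn to the two standard horizon-free objectives. Here the $p_k$ are known functions with values in $[p_-,p_+]$, each evaluated in one operation, and $\mathcal D$ can be sampled. The logistic form is not needed.

**Theorem 3.** *Fix $K$, $\lambda$ and $p_-$, and consider either of the following problems.*

*(a) For fixed $\alpha\in(0,1)$ and any load, minimize $\mathbb E\sum_t\alpha^tQ_t$ over IA policies, or over WC policies.*

*(b) For fixed $\delta>0$ with $\lambda\mathbb E[1/\min_kp_k(X)]\le K-\delta$, minimize $\limsup_TT^{-1}\sum_{t\le T}\mathbb EQ_t$ over WC policies.*

*The optimum can be approximated within $\epsilon$, with probability at least $1-\epsilon$, in $\epsilon^{-O(1)}$ operations. A randomized policy within $\epsilon$ of the optimum can be run with $\epsilon^{-O(1)}$ operations per round.*

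For identical servers, the condition in (b) covers every load below capacity. The proof, in Appendix E, truncates either the discounted sum or a regeneration cycle after $O(\log(1/\epsilon))$ steps.

## 7 Conclusion and Future Work

Nonpreemption rules out a myopic optimal policy, but the optimal learning rate remains attainable in polynomial time. The planner uses only two features of a queue: arrivals are i.i.d., and the state does not record their order.

We do not know whether the exponent in Theorem 2 can be made independent of the slack. The exponential dependence on $H$ is necessary for general job systems, so this would require further structure. It is also open whether Theorem 3(b) extends to IA policies under Assumption 1.

## References

- A. Antoniadis, R. Hoeksma, K. Schewior and M. Uetz (2025). Stochastic scheduling with Bernoulli-type jobs through policy stratification. arXiv:2505.03349.
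- S. Bae, G. Kang and D. Lee (2026). Queue length regret bounds for contextual queueing bandits. arXiv:2601.19300.
- S. Bae and D. Lee (2026a). Algorithm for contextual queueing bandits with rate-optimal queue length regret. arXiv:2606.09668.
- S. Bae and D. Lee (2026b). Learning while scheduling jobs under context-dependent service rates: An anytime rate-optimal algorithm. arXiv:2610.06006.
- C. Beck, A. Jentzen, K. Kleinberg and T. Kruse (2025). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Appl. Math. Optim.* 91.
- W. Choi, S. Bae and D. Lee (2026). Nonpreemptive scheduling while learning context-dependent service rates. arXiv:2609.37660.
- G. Cohen, D. Doron, O. Sberlo and A. Ta-Shma (2023). Approximating iterated multiplication of stochastic matrices in small space. *STOC*.
- M. Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
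- J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko (2019). Planning in entropy-regularized Markov decision processes and games. *NeurIPS*.
- M. Held and R. Karp (1962). A dynamic programming approach to sequencing problems. *J. SIAM* 10.
- J. Hwang (2026). A QPTAS for stochastic scheduling of Bernoulli jobs. arXiv:2610.11481.
- M. Kearns, Y. Mansour and A. Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49.
- S. Krishnasamy, R. Sen, R. Johari and S. Shakkottai (2021). Learning unknown service rates in queues: A multiarmed bandit approach. *Oper. Res.* 69.
- M. Meunier, C. Reisinger and Y. Zhang (2025). Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.
- B. Moseley, K. Pruhs, M. Uetz and R. Zhou (2026). Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425.
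- C. Papadimitriou and J. Tsitsiklis (1999). The complexity of optimal queuing network control. *Math. Oper. Res.* 24.
- M. Puterman and S. Brumelle (1979). On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.* 4.
- E. Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.
- M. Saks and S. Zhou (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. System Sci.* 58.

## A Appendix Overview

1. Appendix B discusses earlier work and the sources of our techniques.
2. Appendix C proves Theorem 1.
3. Appendix D proves Theorem 2.
4. Appendix E proves Theorem 3.

## B Additional Related Work

**Planning by simulation.** The closest algorithm is that of Beck et al. (2025), which builds on multilevel Monte Carlo (Giles, 2008). Recursion (5) is a version of their iteration with a control variate. Grill et al. (2019) exploit the quadratic bound (4), and Meunier et al. (2025) combine regularization with multilevel sampling. The polynomial bounds in those two papers are for a fixed temperature. A planner for unstructured decision processes must in the worst case inspect on the order of $A^H$ action sequences, so Theorem 1 has to use the structure of the state.

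**Reusing randomness.** Reusing random bits across a recursion, after making intermediate results nearly independent of them, is an idea of Saks and Zhou (1999) from space-bounded derandomization. Cohen et al. (2023) combine it with iterative precision amplification. We apply this principle to a nonlinear recursion, in order to make states coincide. The view of policy iteration as Newton's method is classical (Puterman and Brumelle, 1979).

**Complexity of stochastic scheduling.** Optimal control of closed queueing networks is EXP-complete (Papadimitriou and Tsitsiklis, 1999). For a given batch of stochastic jobs on parallel machines, Moseley et al. (2026) prove #P-hardness, while Antoniadis et al. (2025) and Hwang (2026) give approximation schemes for Bernoulli jobs. Those problems take the number of stations or jobs as input. We fix the number of servers and the slack, and allow arbitrary job types and accuracy.

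## C Analysis of the Planner

Give every draw, and every job in $y_0$, its own label. A *labelled state* is a state with labels in place of types, where labels may repeat. Once the draws are made, it determines an actual state. We index the stored values by labelled states.

We aim for the three bounds
$$
|\widetilde v_l-v_l|\le M^{2-l},\qquad|w_l-\Phi_l\widetilde v_l|\le M^{-l}/4,\qquad|\widehat v_l-v_l|\le M^{-l}.\tag{8}
$$
The third holds at $l=0$. For the analysis only, define a *guarded* algorithm. After each of the three steps, it projects the value at every state onto the interval allowed by (8), and later steps use the projected functions. In the guarded algorithm, (8) holds everywhere. We call a projection *active* if it changes the value.

The proof has three ingredients. The first counts states.

**Lemma 1 (Few states).** *There is a deterministic set $\Sigma$ of at most $2^{151D+In/5}$ labelled states that contains every state at which Algorithm 1 evaluates a function. Moreover, $w_l$ is evaluated only at states with no label from $\bigcup_k\mathcal S_{l,k}$, and $\widehat v_l$ only at states with no label from a level-$l$ rollout.*

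The second handles the shared pools. It applies even to states made of pool jobs.

**Lemma 2 (Prediction).** *For every level and every labelled state, the projection of $\widetilde v_l$ is active with probability at most $e^{2H}2^{-In}$.*

The third handles the fresh samples.

**Lemma 3 (Newton step).** *At a labelled state satisfying the corresponding label restriction in Lemma 1, the projection of $w_l$ is active with probability at most $2e^{-M^2/64}$. The same holds for $\widehat v_l$.*

### C.1 Proof of Theorem 1

Take a union bound over the levels and over the states of $\Sigma$ that satisfy the label restrictions. Some projection is active at one of them with probability at most
$$
L\,2^{151D+In/5}\big(e^{2H}2^{-In}+4e^{-M^2/64}\big)\le2^{-D}\le\epsilon.
$$
Here we used $200D\le In\le201D$, $e^{2H}\le2^D$, $L\le2D$ and $M\ge D\ge D_0$.

The set of evaluations does not depend on the computed values, because all actions and successors are always visited. If none of these projections is active, induction through the evaluations shows that the real and guarded algorithms agree. By (1), (3) and (8),
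$$
|\widehat v_L(y_0)-v_\star(y_0)|\le M^{-L}+2M^{4-L}\log A\le M^{5-L}\le2^{-D}\le\beta^H\epsilon.
$$
This proves the accuracy claim.

The algorithm stores $\operatorname{poly}(D)$ functions, each on at most $|\Sigma|=2^{O(D)}$ states. Each value is computed from other stored values by summing over $2^{O(D)}$ draws, actions and successors. The total is $2^{O(H)}\epsilon^{-O(1)}$ operations.

To choose an action, estimate $V$ at each of the $2^{O(H)}$ successors of $(y,x)$ with parameter $\epsilon'$, and minimize the estimated action value. The expected advantage is at most $2\epsilon'+H2^{O(H)}\epsilon'$. It suffices to take $\epsilon'=2^{-CH}\epsilon$ for a large constant $C$. ∎

### C.2 Proof of Lemma 1

Follow a chain of recursive calls starting from $\widehat v_L(y_0)$. Labels enter in three ways.

- The function $\widehat v_l$ calls $\widetilde v_l$ or $w_l$ after adding labels from at most one level-$l$ rollout.
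- The function $w_l$ calls $\widetilde v_k$ or $\widetilde v_{k-1}$ after adding one label from $\mathcal S_{l,k}$.
- Within Predict at level $k$, the function $z_i$ calls $z_{i-j}$, $z_{i-j-1}$ or $\widehat v_{k-1}$ after adding at most one label from $\mathcal P_{i,j}$.

The level decreases whenever the chain leaves Predict. This proves the label restrictions. We now count the multisets of labels that a chain can add.

*Fresh labels.* There are at most $(M^6+1)^L\le M^{7L}$ choices of rollouts, and we include every label of each chosen rollout. The Average steps use a subset of the levels, and their differences $l-k$ sum to at most $L$. They therefore give at most $2^L\binom{2L}{L}M^{17L}\le M^{18L}$ choices. In total there are at most $M^{25L}\le2^{50D}$ choices.

*Pool labels.* Give a label of $\mathcal P_{i,j}$ weight $j$. One pass through Predict adds weight at most $I$, so a chain adds weight at most $IL\le8D$. At most $In64^j$ labels have weight $j$. With $s=2^{-10}$, the number of multisets of weight at most $8D$ is at most
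$$
s^{-8D}\prod_{j\ge1}(1-s^j)^{-In64^j}\le2^{80D}\exp\Big(2In\sum_{j\ge1}16^{-j}\Big)\le2^{80D+In/5}.
$$
This count uses the fact that a state does not record the order of its jobs.

*States.* Including the initial jobs, a chain has at most $2H+IL+L+IL\le20D$ labels, counted with multiplicity. A state on the chain uses one of at most $2^{20D}$ sub-multisets. Its marks, mode and step count have at most $\kappa^{2H}(2H)^\kappa(H+1)\le2^D$ values. Multiplying the four counts proves the lemma. ∎

### C.3 Proof of Lemma 2

Let $z_i^\circ$ and $g_i^\circ$ be the functions produced by Predict from the same pools when its input is the deterministic function $v_{l-1}$.

*Step 1: removing the dependence of the input.* Put $a_i=M^{1-l}+2\sum_{k<i}\|g_k-g_k^\circ\|$. By (5) and (8), $\|z_i-z_i^\circ\|\le a_i$. By (2), $\|g_i-g_i^\circ\|\le\beta a_i$ for every $i\ge0$. Thus $a_{i+1}\le(1+2\beta)a_i$, and
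$$
\|z_I-z_I^\circ\|\le(17/16)^IM^{1-l}\le M^{0.36}M^{1-l}\le M^{2-l}/2.\tag{9}
$$
This bound holds for every realization, however $\widehat v_{l-1}$ depends on the pools.

*Step 2: moments for the deterministic input.* Condition on the draws whose labels occur in the given labelled state, and call them *frozen*. The state is now deterministic. If $f_i$ frozen draws lie in $\bigcup_j\mathcal P_{i,j}$, then $\sum_if_i\le2H$. Write $\|\cdot\|_n$ for the conditional $L^n$ norm, and set
$$
e_i=\sup_{y,x}\|g_i^\circ(y,x)-u_l(y,x)\|_n,\qquad\Pi_i=\prod_{k=1}^i(1+f_k/n),\qquad\Delta=2\tau_{l-1}\log A.
$$
We prove by induction that $e_i\le\Delta\Pi_i4^{-i}$. Since $g_0^\circ=u_{l-1}$, the case $i=0$ follows from (3).

Because $\mathbb E_Fg_0^\circ=v_{l-1}$ and $\mathbb E_Fu_l=v_l$, telescoping in (5) gives
$$
z_i^\circ-v_l=\mathbb E_F[g_{i-1}^\circ-u_l]+\sum_{j=1}^{i-1}\big(\widehat{\mathbb E}_{\mathcal P_{i,j}}-\mathbb E_F\big)[g_{i-j}^\circ-g_{i-j-1}^\circ].
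$$
Evaluate this identity at a deterministic state. The first term has $L^n$ norm at most $e_{i-1}$.

The function averaged over $\mathcal P_{i,j}$ depends only on pools whose first index is less than $i$. Each centered summand therefore has norm at most $2(e_{i-j}+e_{i-j-1})$, and the unfrozen summands form a martingale difference sequence. For such a sequence and $n\ge2$, Rio (2009) proves
$$
\Big\|\sum_m\xi_m\Big\|_n^2\le(n-1)\sum_m\|\xi_m\|_n^2.
$$
Apply this to the unfrozen summands, and the triangle inequality to the frozen ones. The $j$th term has norm at most
$$
2(e_{i-j}+e_{i-j-1})\frac{n8^j+f_i}{n64^j}\le10\,\Delta\Pi_i4^{-i}2^{-j}.
$$
Summing over $j$ and adding the first term yields
$$
\sup_y\|z_i^\circ(y)-v_l(y)\|_n\le14\,\Delta\Pi_i4^{-i}.\tag{10}
$$
A maximum of $A$ variables increases the largest $L^n$ norm by a factor of at most $A^{1/n}\le2$. Hence (2) and (10) give $e_i\le28\beta\,\Delta\Pi_i4^{-i}$, which completes the induction.

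*Step 3: the tail bound.* At the given state, (10) and Markov's inequality imply
$$
\mathbb P\big(|z_I^\circ-v_l|>14\Delta2^{-I}\big)\le(\Pi_I2^{-I})^n\le e^{2H}2^{-In}.
$$
By (1), $14\Delta2^{-I}=28M^{1-l}\log A\le M^{2-l}/2$. Combining this with (9) proves the lemma. ∎

### C.4 Proof of Lemma 3

We use Hoeffding's inequality in the following form. A sum of independent variables $\xi_m$ with $|\xi_m|\le b_m$ differs from its mean by more than $t$ with probability at most $2\exp(-t^2/(2\sum_mb_m^2))$.

*Average.* Condition on all draws outside $\bigcup_k\mathcal S_{l,k}$. This fixes the state and $G_0,\dots,G_l$. The mean of (6) is then $\mathbb E_FG_l=\Phi_l\widetilde v_l$. For $k\ge1$, equations (2), (3) and (8) give
$$
\|G_k-u_\star\|\le\beta M^{2-k}+2M^{4-k}\log A\le M^{5-k}/2.
$$
The last bound also holds for $k=0$. Thus $\|G_k-G_{k-1}\|\le M^{6-k}$, and
$$
\sum_mb_m^2\le\sum_{k=1}^l\frac{M^{12-2k}}{M^{3(l-k)+14}}\le2M^{-2l-2}.
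$$
Taking $t=M^{-l}/4$ gives the bound $2e^{-M^2/64}$.

*Correct.* Condition on all draws outside the level-$l$ rollouts. Put $e=v_l-\widetilde v_l$ and $\bar\Gamma=\mathbb E_F\Gamma_x$. Apply (4) with $f=\widetilde v_l$ and $f'=v_l$, and integrate over $x$. Together with (8), this gives
$$
w_l-\widetilde v_l=e-\beta\bar\Gamma e+\zeta,\qquad\|\zeta\|\le\frac{M^{-l}}4+\frac{\beta^2M^{4-2l}}{2M^{4-l}}\le\frac{M^{-l}}3.
$$
The draws within a rollout are independent, so the mean of (7) is
$$
\widetilde v_l+\sum_{t<I}\beta^t\bar\Gamma^t(e-\beta\bar\Gamma e+\zeta)=v_l-\beta^I\bar\Gamma^Ie+\sum_{t<I}\beta^t\bar\Gamma^t\zeta.
$$
Since $\beta^I=M^{-20}$, this mean is within $M^{-l}/2$ of $v_l$. Each inner sum in (7) is bounded by $\|w_l-\widetilde v_l\|/(1-\beta)\le2M^{2-l}$. The average of the $M^6$ independent inner sums therefore deviates from its mean by more than $M^{-l}/2$ with probability at most $2e^{-M^2/32}$. ∎

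## D Known-Horizon Analysis

Throughout this appendix, $T\ge d^2$ is large in terms of the model constants. We define the estimates from the i.i.d. sequence of jobs, whether or not those jobs have departed by round $T_0$. Set $\sigma=\infty$ if the Plan phase never starts.

For $g\in(0,1)$ and $G\sim\operatorname{Geom}(p_-)$, put
$$
M_G=\mathbb E[G^2e^{p_-G/2}],\qquad r=g\min\{p_-/2,\,1/M_G\},\qquad\psi=1-rg/2,
$$
$$
b=\Big\lceil\frac{\log(4K/(1-\psi))}{1-\psi}\Big\rceil,\qquad\chi(g)=12b(1-\lambda)^{-b}.\tag{11}
$$
The function $\chi$ is nonincreasing and uses only known constants.

The first lemma controls the estimates. Write $\mathcal E=\max_k\mathbb E_{X\sim\mathcal D}|\widehat p_k(X)-p_k(X)|$.

**Lemma 4 (Estimation).** *We have $\mathbb E\mathcal E=\widetilde O(\sqrt{d/T})$. With probability at least $1-e^{-T^{1/3}}$, both $|\widehat\gamma-\gamma|\le\gamma/4$ and $\max_k\rho_k(\widehat\phi)\le1-\gamma/2$ hold.*

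The next two lemmas show that the system empties in time. The first is a standard drift argument with explicit constants.

**Lemma 5 (Return times).** *Let $\Psi_t\ge1$ be adapted, with $\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\psi\Psi_t+B$, where $\psi\in(0,1)$ and $B\ge1$. Let $b$ be an integer with $\psi^b\le1/4$, and let certain times be declared empty in an adapted way. Suppose that whenever $\Psi_t\le4B/(1-\psi)$, an empty time lies in $(t,t+b]$ with conditional probability at least $q>0$. Then*
$$
\mathbb P\big(\text{no empty time in }(t,t+h]\mid\mathcal F_t\big)\le2\Psi_t(1-q/4)^{\lfloor h/b\rfloor}.
$$

**Lemma 6 (Clearing).** $\mathbb P(\sigma=\infty)=O(T^{-3})$.

Finally, given the estimates, let $\operatorname{Gap}_h$ be the excess terminal cost of the Plan policy over the optimum. Both are run in the true model, from an empty system, with $h$ steps remaining.

**Lemma 7 (Planning with estimates).** *In both the IA and WC settings, $\mathbb E\max_{h<H}\operatorname{Gap}_h=\widetilde O(\sqrt{d/T})$.*

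### D.1 Proof of Theorem 2

Arrivals from round $\sigma$ on are independent of the past, and $Q_{T+1}\le T$. Lemmas 6 and 7 therefore give, in either setting,
$$
\mathbb EQ_{T+1}\le\mathbb E\big[V_{T-\sigma+1}\mathbf 1\{\sigma\le T\}\big]+\widetilde O(\sqrt{d/T})+O(T^{-2}).
$$
We bound the first term by $V_T$, using the monotonicity and workload arguments of Choi et al.

In the IA setting, $V_h^{\rm IA}\le V_T^{\rm IA}$ for $h\le T$. Indeed, an $h$-round policy can simulate the first $T-h$ rounds of an optimal $T$-round policy and then imitate the rest. It leaves a server idle whenever that server would hold a simulated job. Its real jobs are always a subset of the jobs in the imitated system.

In the WC setting with $K=1$, draw each service time when the job arrives. All WC policies then have the same total remaining work, and hence the same empty rounds. The event $\{\sigma=t\}$ is determined by the arrivals before round $t$ and their service times. On this event an optimal WC policy is also empty at round $t$, so its conditional terminal cost is at least $V^{\rm WC}_{T-t+1}$. This proves the regret bounds.

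Estimation and the linear program take polynomial time. For planning, charge at the last step the expected number of jobs left after service, divided by $2H$. The final arrival adds $\lambda$ under every policy. By Theorem 1, the Plan phase uses $2^{O(H)}T^{O(1)}$ operations.

On the event of Lemma 4, $H\le\lceil\chi(\gamma/8)\log T\rceil$, so this count is $T^{O(1)}$. The complement contributes at most $e^{-T^{1/3}}2^{O(\log^2T)}=O(1)$ to the expectation. ∎

### D.2 Proof of Lemma 4

We use the standard Hellinger argument for likelihood estimates. Fix a server $k$, and let $\Lambda(\theta)$ be the total logistic loss of $\theta$ minus that of $\theta_k^*$. The inequality $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-(p-q)^2/2$ gives
$$
\mathbb Ee^{-\Lambda(\theta)/2}\le\exp\Big(-\tfrac N2\,\mathbb E_X\big(\mu(X^\top\theta)-p_k(X)\big)^2\Big).
$$
Apply Markov's inequality at every point of a $1/N$-net of the parameter ball, of size at most $(1+2SN)^d$. Each loss term is $1$-Lipschitz in $\theta$, so the net point nearest to $\widehat\theta_k$ has $\Lambda\le2$. Clipping does not increase the error. Hence, with probability at least $1-Ke^{-u}$,
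$$
\mathcal E\le\sqrt{2\big(1+u+d\log(1+2SN)\big)/N}+1/N.
$$
Taking $u=\log T$ proves the first claim.

Now take $u=\sqrt T$. Since $d\le\sqrt T$, on the resulting event
$$
\mathbb E_X|m_k(X)-1/p_k(X)|\le1/\log T+\mathcal E/p_-^2=o(1).
$$
Given $\widehat p$, the vector $m(X)$ takes $O(\log^KT)$ values. By Hoeffding's inequality, all their frequencies under $\widehat{\mathcal D}$ are accurate to within $T^{-1/4}$, except with probability $e^{-\Omega(\sqrt T/\log T)}$.

On these two events, the empirical and true loads differ by $o(1)$, uniformly over rules that depend only on $m$. Moreover, replacing any rule $\phi$ by $\mathbb E[\phi(X)\mid m(X)]$ preserves $\mathbb E[\phi_km_k]$, and so changes its true loads by $o(1)$. Therefore $\widehat\gamma=\gamma+o(1)$ and $\max_k\rho_k(\widehat\phi)=1-\gamma+o(1)$. The total failure probability is at most $e^{-T^{1/3}}$ for large $T$. ∎

### D.3 Proof of Lemma 5

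Let $C_0=B/(1-\psi)$ and $C_1=3C_0/q$. Iterating the drift bound gives $\mathbb E[\Psi_{t+b}\mid\mathcal F_t]\le\Psi_t/4+C_0$. Let $E$ be the event that $(t,t+b]$ contains no empty time. Then
$$
\mathbb E[(\Psi_{t+b}+C_1)\mathbf 1_E\mid\mathcal F_t]\le
\begin{cases}\Psi_t/2+C_1,&\Psi_t>4C_0,\\ \Psi_t+C_1-2C_0,&\Psi_t\le4C_0.\end{cases}
$$
Since $2C_0/(4C_0+C_1)\ge q/4$, both expressions are at most $(1-q/4)(\Psi_t+C_1)$. Iterate over $\lfloor h/b\rfloor$ blocks and divide by $C_1\ge1$. ∎

### D.4 Proof of Lemma 6

The arrival time of job $(K+1)N$ has mean at most $T_0/4$. So does a sum of $(K+1)N$ independent copies of $G$, which dominates the total service time of these jobs. By Chernoff bounds, they have all departed by round $T_0$, except with probability $e^{-\Omega(T_0)}$.

Condition on an observed history through round $T_0$ in which they have departed and the event of Lemma 4 holds. Use (11) with $g=\widehat\gamma/4\in[\gamma/8,\gamma/2]$. For this proof, continue routing by $\widehat\phi$ through round $T$, which does not change $\sigma$.

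The work $Z$ routed to a given server in one round has mean at most $1-g$ and is stochastically dominated by $G$. Taylor's theorem gives
$$
\mathbb Ee^{r(Z-1)}\le1-rg+r^2M_G/2\le\psi.
$$
The remaining work at server $k$ follows $W_{t+1,k}=(W_{t,k}-1)^++Z$. Hence $\Psi_t=\sum_ke^{rW_{t,k}}$ satisfies the drift bound of Lemma 5 with $B=K$. If $\Psi_t\le4K/(1-\psi)$, every server has at most $b$ units of work, and $b$ rounds without arrivals empty the system. We may therefore take $q=(1-\lambda)^b$.

At most $T_0$ jobs are present at round $T_0+1$. Their remaining service times are conditionally independent and geometric. It follows that
$$
\mathbb E\Psi_{T-H}\le\psi^{T/2}KM_G^{T_0}+K/(1-\psi)=O(1).
$$
For large $T$ the cap $\bar H$ is inactive, so $H\ge(12b/q)\log T$. Lemma 5 bounds the probability of no empty round in $(T-H,T]$ by $O(T^{-3})$. ∎

### D.5 Proof of Lemma 7

All costs in this proof are measured in jobs.

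*Service probabilities.* Following Choi et al., use common uniform variables to couple $\operatorname{Geom}(p)$ and $\operatorname{Geom}(p')$. They differ with probability $|p-p'|/\max\{p,p'\}$. Apply this coupling to every pair of an arriving job and a server. Some pair differs with probability at most $K\bar H\mathcal E/p_-$, and terminal queues differ by at most $\bar H$. Thus replacing $p$ by $\widehat p$ changes the cost of every policy, and the optimal cost, by at most $K\bar H^2\mathcal E/p_-$. By Lemma 4, it remains to bound the excess cost in the model $(\widehat p,\mathcal D)$.

*Context distribution.* Let $V$ and $\widehat V$ be the optimal costs in the models $(\widehat p,\mathcal D)$ and $(\widehat p,\widehat{\mathcal D})$. Let $U(y,x)$ be the optimal cost in the first model after $x$ has arrived. Condition on $\widehat p$ and on an independent sequence of $\bar H$ future arrivals.

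Let $\mathcal Y$ be the set of labelled states built from these arrivals and the $N$ contexts of $\widehat{\mathcal D}$, in which the number of jobs plus the number of remaining steps is at most $\bar H$. Then $\log|\mathcal Y|=O(\bar H\log T)$. Define
$$
\eta=\max_{y\in\mathcal Y:\,h\ge1}\big|(\mathbb E_{\widehat{\mathcal D}}-\mathbb E_{\mathcal D})U(y,\cdot)\big|.
$$
For each $y$, freeze the at most $\bar H$ sample contexts that it contains and apply Hoeffding's inequality to the others. Since $0\le U\le\bar H$, with probability at least $1-1/T$,
$$
\eta\le\frac{\bar H^2}N+\bar H\sqrt{\frac{\log(2T|\mathcal Y|)}{2N}}.
$$
Hence $\mathbb E\eta=\widetilde O(T^{-1/2})$. The set $\mathcal Y$ is closed under the transitions of the empirical model. Induction on the number of remaining steps gives $|\widehat V-V|\le\bar H\eta$ on $\mathcal Y$.

At each decision along the chosen arrival sequence, the successors under all actions lie in $\mathcal Y$. The advantages in the two models therefore differ by at most $2\bar H\eta$. Summing advantages bounds the excess cost in the model $(\widehat p,\mathcal D)$, for every $h<H$, by
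$$
\bar H/T+2\bar H^2\,\mathbb E[\eta\mid\widehat p,\widehat{\mathcal D}].
$$
Taking expectations completes the proof. ∎

## E Proof of Theorem 3

**(a)** Since $Q_t\le t$, the rounds after $H=O(\log(1/\epsilon))$ contribute at most $\epsilon/2$ under any policy. Apply Theorem 1 to the first $H$ rounds, with costs scaled into $[0,1]$, and use any WC rule afterwards.

**(b)** Call a step *empty* if no job remains after its service stage. The empty steps divide time into cycles.

*Cycle lengths.* Let $Y_t$ be the sum of $1/\min_kp_k(x)$ over the jobs remaining after step $t$. Its increments are bounded by $K/p_-$ in absolute value. If at least $K$ jobs remain, every server works in the next step and removes at least one unit of $Y$ in expectation. The drift is then at most $-\delta$. If fewer than $K$ jobs remain, then $Y_t\le K/p_-$.

For a small constant $r$, the process $\Psi_t=e^{rY_t}$ therefore satisfies the drift bound of Lemma 5 under every WC policy. From a state with at most $b$ jobs, the system empties within $b$ steps with probability at least $((1-\lambda)p_-^K)^b$. Consequently, queue lengths, cycle lengths, and the time from a fixed step to the end of its cycle all have exponential tails, uniformly over WC policies.

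*Reduction to one cycle.* Define
$$
f(g)=\inf_\pi\mathbb E_\pi\sum_{t\text{ in one cycle}}(Q_t-g).
$$
For some constant $C$, expected cycle lengths lie in $[1,C]$ and $f(0)\in[0,C]$. Thus $f$ has slopes in $[-C,-1]$ and a unique root $g^*\in[0,C]$.

Under any WC policy, the cycles begun by step $T$ have a nonnegative expected sum of $Q_t-g^*$. The part of that sum after step $T$ has expectation $O(1)$. So every WC policy has average cost at least $g^*$. Conversely, suppose a cycle policy satisfies $\mathbb E\sum(Q_t-g)\le\epsilon'$ with $\epsilon'\ge0$. Repeating it independently in every cycle gives average cost at most $g+\epsilon'$, by the renewal–reward theorem. Hence $g^*$ is the optimum.

*Computation.* For $g\in[0,C]$, ignoring costs after step $H=O(\log(1/\epsilon))$ of a cycle changes every policy's cycle cost by at most $\epsilon$. After shifting and scaling costs, the truncated problem is a job system whose mode records whether the cycle has ended.

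By Theorem 1, we can estimate $f$ within $2\epsilon$ at all points of an $\epsilon$-grid of $[0,C]$, with probability at least $1-\epsilon$ and in $\epsilon^{-O(1)}$ operations. Let $\widehat g$ be the grid point whose estimate is closest to zero. Then $|\widehat g-g^*|\le|f(\widehat g)|\le(C+4)\epsilon$.

In each cycle, follow the planner for the cost $Q_t-\widehat g$ during the first $H$ steps, with expected advantage at most $\epsilon/H$ per step. Use any WC rule for the rest of the cycle. This policy has average cost $g^*+O(\epsilon)$. Failure of the grid search adds $O(\epsilon)$ in expectation, because all WC policies have bounded average cost. Rescaling $\epsilon$ proves the theorem. ∎
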